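# The Leverage Effect Puzzle: A Sharp Bound for All Sign-Blind Volatility Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

At short horizons, the sample correlation between returns and estimated changes in volatility understates the leverage parameter $\rho$. Aït-Sahalia, Fan and Li computed this bias in the Heston model for particular volatility estimators. We determine how much of it is unavoidable. Call a volatility proxy sign-blind if it is unchanged when the returns in any short block are reversed in sign. It may otherwise be an arbitrary function of all the blocks in the sample. At horizons of the order of the time needed to detect a change in volatility, and at a range of shorter horizons, every such proxy has asymptotic absolute correlation at most $|\rho|\bar\Lambda$, for an explicit factor $\bar\Lambda<1$. At the critical order, feasible proxies come arbitrarily close to the bound. The model has constant $|\rho|<1$, positive Brownian or rough volatility, and Gaussian microstructure noise, which may be absent. The upper bound also allows finitely many price jumps.

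**Key Words:** Leverage effect, attenuation bias, high-frequency data, microstructure noise, rough volatility, relative entropy.

**JEL Classification:** G12, C22, C14

## 1 Introduction

Equity volatility tends to rise when prices fall. Since Black (1976) and Christie (1982), this regularity has been called the leverage effect, and stochastic volatility models represent it by a correlation $\rho$ between two Brownian motions. The obvious way to measure it is to estimate volatility from high-frequency prices and correlate its changes with returns. Aït-Sahalia, Fan and Li (2013), henceforth AFL, found that at the daily horizon the result is often close to zero. They explained this puzzle by computing the bias in the Heston model for realized volatility (RV) and its truncated, pre-averaged and two-scale versions.

Later work mostly replaced the naive correlation by estimators designed for the purpose; see Wang and Mykland (2014), Aït-Sahalia et al. (2017) and Kalnina and Xiu (2017). Recently, Xiong et al. (2026) reduced the asymptotic variance of such estimators, Chen et al. (2026) treated rough volatility with noise, and Liu (2026) found minimax rates under infinite-variation jumps. These papers show that leverage can be estimated. They do not say whether the puzzle is a defect of the proxies that AFL examined, or whether it would survive any improvement of those proxies. To our knowledge, no bound covering arbitrary nonlinear proxies has been available.

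We obtain three results for a model with constant $|\rho|<1$ and positive volatility of Hurst index $H\le 1/2$. Theorem 1 gives the limiting correlation for general quadratic proxies. Theorem 2, the main result, assumes Gaussian noise or none. It bounds the short-horizon correlation of every *sign-blind* proxy, a class that in the absence of noise contains all measurable functions of the absolute returns. Theorem 3 shows that the bound is sharp. For Brownian volatility, the largest attainable correlation at horizon $s$ is, locally,

$$|\rho|\left(1-\frac{1-e^{-s/\ell}}{s/\ell}\right)^{1/2},$$

where $\ell$ is an explicit resolution time.

Theorem 1 is a law of large numbers of a familiar kind, and related limits for particular windows appear in the papers above. The contribution lies in Theorems 2 and 3, which use several earlier ideas. The Fisher information for volatility under noise is due to Gloter and Jacod (2001), and blockwise likelihood analysis under noise to Reiß (2011). Nelson (1996) and Foster and Nelson (1996) treated volatility estimation as an asymptotically linear smoothing problem. The critical time scale for rough volatility appears in Chong et al. (2024). We pass from an approximating model to the true one by an entropy inequality, as in Yau (1991).

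Section 2 illustrates the bound numerically and Section 3 sets up the model. Section 4 derives the biases, and Section 5 adds jumps. Section 6 establishes sharpness and Section 7 concludes. Proofs are in the appendix.

## 2 Motivation: Can a Better Proxy Remove the Puzzle?

Take AFL's two Heston calibrations, with 390 observations a day, 252 days a year, volatility of variance $\gamma\sqrt\nu$, and the variance $\nu$ at its long-run mean. The table evaluates the asymptotic formulas of Section 4 at these values.

| $(\rho,\gamma,\nu)$ | Horizon | Daily RV, no noise | Best sign-blind, no noise | Best sign-blind, noise s.d. 0.0005 |
|---|---|---|---|---|
| $(-0.8,\,0.5,\,0.1)$ | 1 day | −0.31 | −0.54 | −0.49 |
| | 5 days | −0.67 | −0.74 | −0.72 |
| $(-0.3,\,0.05,\,0.04)$ | 1 day | −0.02 | −0.10 | −0.07 |
| | 5 days | −0.09 | −0.19 | −0.15 |

A better proxy helps. At the daily horizon, however, about a third of the effect in the first case, and two thirds in the second, is lost by every sign-blind proxy, even without noise.

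## 3 Data Generating Process and Estimators

### 3.1 Stochastic Volatility Model

The sample covers a fixed interval $[0,T]$, and all processes are defined up to time $T+1$. The log-price satisfies

$$dX_t=\mu_t\,dt+\nu_t^{1/2}dB_t,\qquad B=\rho W+\sqrt{1-\rho^2}\,B^\perp,\qquad |\rho|<1. \tag{1}$$

Here $W$ is a two-sided Brownian motion for a filtration $(\mathcal A_t)$, and $B^\perp$ is a Brownian motion independent of $\mathcal A=\mathcal A_\infty$. Fix $H\in(0,1/2]$ and put

$$K(u)=\frac{u^{H-1/2}}{\Gamma(H+1/2)}1_{\{u>0\}},\qquad U_t=\int\{K(t-u)-K(-u)\}\,dW_u .$$

Thus $U$ is a fractional Brownian motion, equal to $W$ when $H=1/2$.

**Assumption 1.** *The processes $\mu$, $\nu$ and $\eta\ge0$ are $(\mathcal A_t)$-adapted and bounded. Both $\nu$ and $\eta$ are continuous, $0<\nu_-\le\nu\le\nu_+$, and*

$$\sup_{0\le t-u\le r}\|\nu_t-\nu_u-\eta_u(U_t-U_u)\|_{L^4}=o(r^H)\quad\text{as } r\to0. \tag{2}$$

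*It suffices that the processes coincide, on events of probability arbitrarily close to one, with processes having these properties.*

This assumption is in force throughout. It covers the Heston model under Feller's condition, with $H=1/2$ and $\eta_t=\gamma\nu_t^{1/2}$. It also covers the log-normal rough model of Gatheral et al. (2018); see Appendix A.1. We assume neither stationarity nor the Markov property.

### 3.2 Sampling and the Resolution Time

We observe $Z_i=X_{i\delta}+\epsilon_i$, with $\delta\to0$. Unless stated otherwise, the $\epsilon_i$ are i.i.d. $N(0,\sigma_\epsilon^2)$ and independent of everything else. The level $\sigma_\epsilon\ge0$ is bounded and may depend on $\delta$. Set

$$\tau=\delta+\sigma_\epsilon\sqrt\delta,\qquad J(\nu)=\frac{\delta(\nu\delta+2\sigma_\epsilon^2)}{2\{\nu\delta(\nu\delta+4\sigma_\epsilon^2)\}^{3/2}}\asymp\frac1\tau .$$

The quantity $J(\nu)$ is the Fisher information per unit of time about a constant variance $\nu$. The *resolution time* is

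$$\ell_t=\{\eta_t^2J(\nu_t)\}^{-1/(2H+1)}\in(0,\infty]. \tag{3}$$

Over an interval of this length, the movement of the variance is comparable to the error in estimating it. In the Heston model without noise, $\ell_t=\sqrt{2\nu_t\delta}/\gamma$.

The horizon $s\to0$ is a multiple of $\delta$. Let $R_k=X_{(k+1)s}-X_{ks}$ for $0\le k<\lfloor T/s\rfloor$. A *proxy* is a vector $D=(D_k)$ of statistics standing for the corresponding changes in volatility. The naive estimator is

$$\hat\rho(D)=\frac{\langle D,R\rangle}{\|D\|\,\|R\|}, \tag{4}$$

with $0/0=0$. The results are unchanged if $R$ is replaced by any $R^*$ with $\|R^*-R\|\to0$ in probability. Observed returns qualify when $\sigma_\epsilon^2=o(s)$, and the tapered returns of Appendix A.2 qualify when $\tau=o(s)$.

### 3.3 Volatility Proxies

Let $\Gamma$ be the matrix with 2 on the diagonal and $-1$ next to it. At constant variance $\nu$ and zero drift, consecutive observed returns have covariance matrix $\Sigma_\nu=\nu\delta\,\mathrm{Id}+\sigma_\epsilon^2\Gamma$. Write $\|A\|_*=\|\Sigma_1^{1/2}A\Sigma_1^{1/2}\|_F$, where $\|\cdot\|_F$ is the Frobenius norm.

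**Quadratic proxies.** Fix an integer $m_0\geq 1$, and let $\mathbf r_k$ collect the observed returns over $[(k-m_0)s,(k+m_0)s]$. For a deterministic symmetric matrix $A$, put

$$D_k=s^{-H-1/2}\,\mathbf r_k'A\mathbf r_k ,$$

with $D_k=0$ if that interval leaves $[0,T]$. Let $g_\delta$ be the step function on $[-m_0,m_0]$ that equals $A_{ii}$ on the $i$th cell of length $\delta/s$. We require

$$\operatorname{tr}A=\sigma_\epsilon^2\operatorname{tr}(A\Gamma)=0,\qquad g_\delta\to g\ \text{ in }L^1\text{ with $g$ bounded},\qquad \|A\|_*=O(s^{H+1}). \tag{5}$$

The trace conditions hold whenever $D_k$ is the difference between the values of one quadratic estimator at two dates.

**Sign-blind proxies.** Divide the observations into blocks of length $h=p\delta$, and let

$$Y_j=(Z_{jp+i}-Z_{jp+i-1})_{1\le i\le q},\qquad q=\begin{cases}p,&\sigma_\epsilon=0,\\ p-1,&\sigma_\epsilon>0.\end{cases}$$

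A proxy is *sign-blind* if it is a measurable function of $(Y_0,Y_1,\dots)$ that is unchanged when any one $Y_j$ is replaced by $-Y_j$. Under noise we omit one return per block. Adjacent blocks would otherwise share a noise value, which could reveal their relative sign.

Without noise, the class contains every function of the absolute returns, including RV, truncated RV, multipower variations and symmetric GARCH filters. With noise, it contains every function of quadratic estimators, quasi-likelihood estimators or ranges computed within blocks. Each $D_k$ may use all the blocks, past and future. Estimators that use signs directly, such as semivariances, are outside the class.

## 4 Biases in Estimation of the Leverage Effect

### 4.1 Quadratic Proxies: Smoothing and Shrinkage Bias

For a profile $g$ as in (5), put $G(v)=\int g(u)K(u-v)\,du$. Let $\Omega(\nu)$ be the variance of $s^{-H-1}\mathbf r_k'A\mathbf r_k$ at constant variance $\nu$ and zero drift. Norms of functions are taken in $L^2(\mathbb R)$, and time integrals are over $[0,T]$.

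**Theorem 1.** *Let $D$ be a quadratic proxy with $g\ne0$, and suppose $\int\eta_t^2dt>0$ almost surely. The noise may be any centered i.i.d. sequence with $E\epsilon_i^8\le C\sigma_\epsilon^8$. Then*

$$\hat\rho(D)=\rho\cdot\frac{\int\eta_t\nu_t^{1/2}dt}{\left(\int\eta_t^2dt\int\nu_tdt\right)^{1/2}}\cdot\frac{\int_0^1G}{\|G\|}\cdot\left(1+\frac{\int\Omega(\nu_t)dt}{\|G\|^2\int\eta_t^2dt}\right)^{-1/2}+o_P(1). \tag{6}$$

The first factor after $\rho$ equals one in the Heston model. The second is the smoothing bias, and the third is the shrinkage due to estimation error.

To compare with AFL, take the Heston model without noise. Use RV over days of length $\Delta$, with $s=m\Delta$ for a fixed $m$ and $\Delta^2/\delta\to C_0\in(0,\infty)$. Then $g=1_{[1-1/m,1]}-1_{[-1/m,0]}$ and $\Omega(\nu)\to4\nu^2/(m^3C_0)$. The limit in (6) is

$$\rho\,\frac{2m-1}{2\sqrt{m^2-m/3}}\left(1+\frac{12\int\nu_t^2dt}{(3m-1)\gamma^2C_0\int\nu_tdt}\right)^{-1/2}.$$

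Replacing time averages by stationary moments gives the factors in AFL's Theorem 3, with their constant $C_m$ set to zero. That theorem assumes $m\asymp\Delta^{-1/2}$, whereas (6) applies at $m=1$, where the puzzle arises. Their discretization term of order $m\Delta$ vanishes in our limit.

### 4.2 Sign-Blind Proxies: Unavoidable Bias

Define $\Lambda_H\ge0$ and $\bar\Lambda\ge0$ by

$$\Lambda_H(x)^2=\frac2\pi\int_0^\infty\frac{1-\cos\omega}{\omega^2}\,\frac{x^{2H+1}}{x^{2H+1}+\omega^{2H+1}}\,d\omega,\qquad \bar\Lambda^2=\frac{\int\nu_t\,\Lambda_H(s/\ell_t)^2dt}{\int\nu_t\,dt}. \tag{7}$$

The function $\Lambda_H$ increases from 0 to 1 on $[0,\infty)$, and $\Lambda_{1/2}(x)^2=1-(1-e^{-x})/x$.

**Theorem 2.** *Suppose that*

$$h+\tau=o(s),\qquad s^{2H+1}=O(\tau). \tag{8}$$

*For each $\delta$, let $\mathcal D$ be a deterministic finite family of sign-blind proxies, with $\log|\mathcal D|=o(1/s)$. Then, for every $\varepsilon>0$,*

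$$P\left(\max_{D\in\mathcal D}|\hat\rho(D)|>|\rho|\,\bar\Lambda+\varepsilon\right)\longrightarrow0. \tag{9}$$

No moment, smoothness or locality condition is imposed on the proxies. The maximum allows a proxy to be selected after looking at the signed returns, among subexponentially many candidates. For instance, choosing from a grid of polynomially many bandwidths the one that gives the strongest correlation does not escape the bound.

The second condition in (8) says that the horizon is at most of the order of the resolution time. For fixed $m$, it holds in the sampling regimes of AFL's Theorems 3 and 4, since $\tau\asymp\Delta^2$ in both. If $s^{2H+1}=o(\tau)$, then $\bar\Lambda\to0$, and every sign-blind proxy gives a correlation tending to zero.

Quadratic estimators with overlapping windows need not be exactly sign-blind. They obey the same bound.

**Proposition 1.** *Under the assumptions of Theorem 1, with Gaussian noise or none, $|\hat\rho(D)|\le|\rho|\bar\Lambda+o_P(1)$.*

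## 5 The Effect of Jumps

Price jumps may occur at times and with sizes that depend on the volatility path. They carry too little information to affect the bound.

**Proposition 2.** *Add to $X$ an $\mathcal A$-measurable pure-jump process with finitely many jumps. Compute the proxies from the resulting observations, and let $R$ denote the returns of the continuous part. Then Theorem 2 remains true.*

## 6 How Far the Puzzle Can Be Solved

### 6.1 Attaining the Bound

**Theorem 3.** *Suppose that $s^{2H+1}J(\nu)$ has a finite positive limit for every $\nu>0$, that $s$ is a multiple of $h$, and that $\tau\ll h\ll s$. Suppose also that $\int\eta_t^2dt>0$ almost surely. There are sign-blind proxies $D^{(1)},D^{(2)},\dots$, computed from the data and $(H,\delta,\sigma_\epsilon,h,s)$, such that for every $\varepsilon>0$,*

$$\lim_{i\to\infty}\ \limsup_{\delta\to0}\ P\left(|\hat\rho(D^{(i)})-\rho\bar\Lambda|>\varepsilon\right)=0 .$$

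*Without noise, they depend only on the absolute returns.*

For a given model, letting $i$ grow slowly enough gives $\hat\rho=\rho\bar\Lambda+o_P(1)$. The factor in (9) therefore cannot be lowered.

When $H=1/2$, the optimal profile in Lemma 3 below is the change over the horizon in a local average with kernel $(2\ell)^{-1}e^{-|t|/\ell}$. This kernel is known to be optimal among kernels for spot volatility (Foster and Nelson, 1996; Figueroa-López and Wu, 2020). Theorem 2 shows that nonlinear sign-blind processing cannot improve the correlation any further.

### 6.2 The Role of the Block Length

The condition $h=o(s)$ cannot be weakened to $h\to0$. A block much longer than the resolution time reveals its own orientation, through the leverage effect itself.

**Proposition 3.** *Suppose that $s^{2H+1}\asymp\tau$, that $h$ is a multiple of $s$ with $s\ll h\to0$, that $\rho\ne0$, and that $\eta$ is strictly positive. Then some sign-blind proxy satisfies $\hat\rho(D)\to\operatorname{sign}(\rho)$ in probability.*

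## 7 Conclusions

The short-horizon bias of the naive correlation has two parts. One depends on the volatility proxy and can be removed by efficient local estimation and optimal smoothing. The other, measured by $\bar\Lambda$, is common to all sign-blind proxies. At these horizons, consistent estimation of $\rho$ requires correcting the correlation or using the signs of returns in the proxy.

The results are first-order limits, without rates of convergence. Theorem 2 does not cover non-Gaussian noise, volatility jumps, $|\rho|=1$, or horizons of larger order than the resolution time.

# Appendix

## A Preliminary Results

Write $\bar J(\nu)=s^{2H+1}J(\nu)$ and $F(y)=\Lambda_H(y^{1/(2H+1)})^2$. Then

$$\Lambda_H(s/\ell_t)^2=F(\eta_t^2\bar J(\nu_t)),$$

and $F$ is continuous on $[0,\infty)$. Sampling intervals are denoted by $I_i$. The constant $C$ may change from line to line.

### A.1 Localization

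All conclusions are statements in probability, so we may assume the bounded form of Assumption 1. In particular, $\|\nu_t-\nu_u\|_{L^4}\le C|t-u|^H$.

For a positive Itô process $d\nu=a\,dt+\eta\,dW$ with continuous coefficients and $\eta\geq0$, truncate the coefficients. Then apply a smooth nondecreasing function, with values in a compact subset of $(0,\infty)$, that equals the identity on $[1/c,c]$ and is constant outside a compact set. Itô's formula and Burkholder's inequality give (2).

For the log-normal rough model, $\log\nu$ is a positive multiple of $U$ plus a continuously differentiable adapted process. Truncate the derivative of that process, modify the exponential in the same way, and use Taylor's formula.

### A.2 The Covariance Matrix of Returns

Let $\Pi_\nu=\delta\Sigma_\nu^{-1}$, in any dimension $q$. Note that $\nu\Pi_\nu\le\mathrm{Id}$ and $\partial_\nu\Pi_\nu=-\Pi_\nu^2$.

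**Lemma 1.** *Uniformly for $\nu$ in compact subsets of $(0,\infty)$,*

$$(\Pi_\nu)_{ii}\le C\delta/\tau,\qquad(\Pi_\nu^2)_{ii}\le2\delta J(\nu),\qquad\tfrac12\operatorname{tr}\Pi_\nu^2=q\delta J(\nu)+O(1).$$

*For every diagonal matrix $E$, $\operatorname{tr}(\Pi_\nu E\Pi_\nu E)\le2\delta J(\nu)\operatorname{tr}E^2$.*

*Proof.* The matrix $\Pi_\nu$ is a power series, with nonnegative coefficients, in the adjacency matrix of a path. Its entries and those of its square are therefore bounded by their counterparts on $\mathbb Z$. There, the diagonal entry of the $k$th power is $\pi^{-1}\int_0^\pi f^k$, where

$$f(\omega)=\frac{\delta}{\nu\delta+2\sigma_\epsilon^2(1-\cos\omega)}.$$

This equals $\delta\{\nu\delta(\nu\delta+4\sigma_\epsilon^2)\}^{-1/2}$ for $k=1$ and $2\delta J(\nu)$ for $k=2$. The eigenvalues of $\Pi_\nu$ are $f(i\pi/(q+1))$, and $f$ is monotone and bounded by $1/\nu$, which gives the trace formula. Finally, $\sum_{i,j}\Pi_{ij}^2E_{ii}E_{jj}\le\sum_iE_{ii}^2(\Pi^2)_{ii}$. ∎

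We also need returns that can be computed from the blocks. Suppose $\tau\ll h$. Let $n_\tau=\lceil\tau/\delta\rceil$, and define $\mathbf a\in\mathbb R^q$ by $a_i=\min\{1,i/n_\tau,(q+1-i)/n_\tau\}$. Put $t_k=h\lfloor ks/h\rfloor$ and

$$R_k^*=\sum_{j:\ t_k\le jh<t_{k+1}}\mathbf a'Y_j .$$

In each block, the taper omits a signal of mean square $O(\tau)$ and retains noise of variance $\sigma_\epsilon^2\mathbf a'\Gamma\mathbf a\le2\sigma_\epsilon^2/n_\tau\le2\tau$. Hence $E(R_k^*-R_k)^2\le C(\tau s/h+h+s^2)$, and

$$E\|R^*-R\|^2\to0\qquad\text{if }\tau\ll h\ll s. \tag{10}$$

The same holds for $\tau\ll h=s$, since then $t_k=ks$.

### A.3 Quadratic Forms

**Lemma 2.** *Let $\mathbf r$ collect the observed returns over an interval of length $O(s)$ starting at $t$. Let $\mathbf r^\circ$ be the same vector with drift zero and variance frozen at $\nu_t$. For deterministic symmetric $A$,*

$$\Big\|\mathbf r'A\mathbf r-\mathbf r^{\circ\prime}A\mathbf r^\circ-\sum_iA_{ii}\int_{I_i}(\nu_u-\nu_t)\,du\Big\|_{L^2}\le Cs^H\|A\|_* .$$

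*Proof.* Write $\mathbf r=x+b+e$ for the martingale, drift and noise parts, and $\mathbf r^\circ=x^\circ+e$. The difference of the two forms is

$$(x-x^\circ)'A(x+x^\circ)+2(x-x^\circ)'Ae+b'A(2x+2e+b).$$

The integrands of $x-x^\circ$ and $x+x^\circ$ have $L^4$ norms $O(s^H)$ and $O(1)$. In the first term, subtract the diagonal brackets $A_{ii}\int_{I_i}(\nu_u-\nu_t)du$ and group the products by their later index. This gives a sum of martingale differences. By the Hölder and Burkholder inequalities, its $L^2$ norm is at most $Cs^H\delta\|A\|_F$.

Conditioning on the price path, the second term has $L^2$ norm at most $Cs^H\{\delta\sigma_\epsilon^2\operatorname{tr}(A\Gamma A)\}^{1/2}$. For the third, use $|b|^2\le Cs\delta$ and $E|A(x+e)|^2\le C\delta\|A\|_F^2+\sigma_\epsilon^2\operatorname{tr}(A\Gamma A)$. The result follows from

$$\|A\|_*^2=\delta^2\|A\|_F^2+2\delta\sigma_\epsilon^2\operatorname{tr}(A\Gamma A)+\sigma_\epsilon^4\operatorname{tr}(A\Gamma A\Gamma).\qquad∎$$

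### A.4 Two Variational Formulas

Let $\mathcal S$ be the set of derivatives of smooth functions with compact support.

**Lemma 3.** *For $y>0$,*

$$F(y)=\inf_{\psi\in\mathcal S}\left\{\|1_{[0,1]}-\psi\|^2+y\|K*\psi\|^2\right\}=\sup_{g\in\mathcal S}\left\{2\int_0^1G-\|G\|^2-\frac{\|g\|^2}y\right\}.$$

*The first formula also holds at $y=0$. The last expression in braces is at most $F(y)$ for every bounded $g$ with compact support and integral zero.*

*Proof.* On such functions, $\psi\mapsto K*\psi$ and $g\mapsto G$ are Fourier multipliers of modulus $|\omega|^{-H-1/2}$. The Fourier transform $\hat 1$ of $1_{[0,1]}$ satisfies $|\hat1|^2=2(1-\cos\omega)/\omega^2$. Optimizing at each frequency gives the value $F(y)$ in both problems, at

$$\hat\psi=\frac{|\omega|^{2H+1}\,\hat1}{y+|\omega|^{2H+1}},\qquad\hat G=\frac{y\,\hat1}{y+|\omega|^{2H+1}} .$$

It remains to show that $\mathcal S$ is dense for the squared norm $\int|\hat\psi|^2(1+|\omega|^{-2H-1})d\omega$. Functions whose transforms are smooth and compactly supported away from zero are dense. Each is the derivative of a Schwartz function $\chi$, and the norm of $\chi'$ is bounded by a multiple of the Sobolev $H^1$ norm of $\chi$. Cutting off $\chi$ proves density. In particular $\mathcal S$ is dense in $L^2$, which settles $y=0$. ∎

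By scaling, for $\eta\ge0$ and $\nu,\bar J>0$,

$$\sup_{g}\left\{2\eta\nu^{1/2}\int_0^1G-\eta^2\|G\|^2-\|g\|^2/\bar J\right\}=\nu F(\eta^2\bar J). \tag{11}$$

## B Proofs of the Theorems

### B.1 Proof of Theorem 1 and Proposition 1

Put $\bar W_u=s^{-1/2}W_{su}$, and define $\bar B$ in the same way. Set

$$\Phi_k=\int G(v-k)\,d\bar W_v,\qquad\beta_k=\bar B_{k+1}-\bar B_k .$$

Let $\zeta_k(\nu)$ be $s^{-H-1}\mathbf r_k'A\mathbf r_k$ computed with drift zero and constant variance $\nu$. Since $\int g_\delta=\int g=0$, Lemma 2 and (2) give, with $t=(k-m_0)s$,

$$s^{-1/2}D_k=\eta_t\Phi_k+\zeta_k(\nu_t)+o(1),\qquad s^{-1/2}R_k=\nu_t^{1/2}\beta_k+o(1),$$

in $L^2$ and uniformly in $k$.

Write $\zeta_k(\nu)=\nu\zeta_k^1+\nu^{1/2}\zeta_k^2+\zeta_k^3$, separating the Brownian, mixed and noise terms. They are centered by (5). Whittle's (1960) inequality states that $\|z'Mz-Ez'Mz\|_{L^4}\le C\|M\|_F$ for independent centered $z_i$ with bounded eighth moments. The three terms are therefore bounded in $L^4$. They are uncorrelated with $\Phi_k$ and $\beta_k$, because odd Gaussian moments vanish and the noise is centered and independent. Also $E\Phi_k\beta_k=\rho\int_0^1G$ and $E\Phi_k^2=\|G\|^2$.

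The sequence $(\Phi_k,\beta_k,\zeta_k^1,\zeta_k^2,\zeta_k^3)$ is stationary. Truncating the support of $G$ changes it by an arbitrarily small amount in $L^4$ and makes its range of dependence bounded.

Consider a run of $n_0$ consecutive indices starting at time $t$, where $n_0\to\infty$ and $n_0s\to0$. By continuity we may freeze $(\nu,\eta)$ at $t$. Chebyshev's inequality then shows that the averages over the run of $D_kR_k/s$, $D_k^2/s$ and $R_k^2/s$ equal

$$\rho\,\eta_t\nu_t^{1/2}\int_0^1G,\qquad\eta_t^2\|G\|^2+\Omega(\nu_t),\qquad\nu_t, \tag{12}$$

up to $o(1)$ in $L^1$, uniformly in $t$. Here $\Omega$ is a quadratic polynomial with bounded coefficients. Summing over runs, the sums of $D_kR_k$, $D_k^2$ and $R_k^2$ over any fixed time interval equal the integrals of (12), up to $o_P(1)$. This proves Theorem 1.

For Proposition 1, let $E$ be the diagonal part of $A$, so that $\delta\operatorname{tr}(AE)=\delta\operatorname{tr}E^2=s\|g_\delta\|^2$. Under Gaussian noise, $s^{2H+2}\Omega(\nu)=2\operatorname{tr}\{(A\Sigma_\nu)^2\}$. By the Cauchy–Schwarz inequality and Lemma 1,

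$$(s\|g_\delta\|^2)^2\le\operatorname{tr}\{(A\Sigma_\nu)^2\}\operatorname{tr}\{(\Pi_\nu E)^2\}\le s^{2H+2}\Omega(\nu)J(\nu)\,s\|g_\delta\|^2 .$$

Since $\liminf\|g_\delta\|\ge\|g\|$, this gives $\Omega(\nu)\ge(1-o(1))\|g\|^2/\bar J(\nu)$. Apply (11) to $cg$, integrate over time, and maximize over the constant $c$. We obtain

$$\left(\int\eta_t\nu_t^{1/2}\Big(\int_0^1G\Big)dt\right)^2\le(1+o(1))\int\{\eta_t^2\|G\|^2+\Omega(\nu_t)\}dt\int\nu_tF(\eta_t^2\bar J(\nu_t))\,dt. \tag{13}$$

Together with (6), this proves the proposition. ∎

### B.2 Proof of Theorem 2

We compare the data with a finite collection of models made of independent windows. In each of these models, exceeding the bound has exponentially small probability. The logarithm of the number of models and the relative entropy of the comparison are both small on that exponential scale.

#### B.2.1 Reductions

Merging adjacent blocks enlarges the sign-blind class, so we may assume $\tau\ll h\ll s$. Put

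$$\Theta=\rho^2\int\nu_tF(\eta_t^2\bar J(\nu_t))\,dt .$$

Add to $\mathcal D$ all the proxies $cD/\|D\|$ with $D\in\mathcal D$, $c\in s\mathbb Z$ and $|c|\le1/s$. We still have $\log|\mathcal D|=o(1/s)$. Recall that $\sup_c(2cx-c^2)=x^2$ and $\|R\|^2\to\int\nu_tdt$ in probability. In view of (10), it suffices to prove that, for each $\varepsilon>0$,

$$P\left(\max_{D\in\mathcal D}\{2\langle D,R^*\rangle-\|D\|^2\}>\Theta+2\varepsilon\right)\to0. \tag{14}$$

Let $L$ be a large perfect square. Cover the sample by the $N=\lceil T/(Ls)\rceil+1$ *windows* $[t_{iL},t_{(i+1)L}]$, padding $D$ with zeros. Each window contains $L$ returns.

Below, $C$ does not depend on $L$, and $c_L$ denotes deterministic numbers that tend to zero as $L\to\infty$. The symbols $o$ and $O$ refer to $\delta\to0$ with $L$ fixed. By (8), $\bar J$ is bounded and Lipschitz on $[\nu_-/2,2\nu_+]$, uniformly in $\delta$.

#### B.2.2 The Approximating Models

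In a window starting at $t$, use local time $u$ and redefine $\bar W_u=s^{-1/2}(W_{t+su}-W_t)$. Then $s^{-H}(U_{t+su}-U_t)=U^-(u)+U^+(u)$, where

$$U^-(u)=\int_{-\infty}^0\{K(u-v)-K(-v)\}\,d\bar W_v,\qquad U^+(u)=\int_0^uK(u-v)\,d\bar W_v .$$

Let $u_j$ be the local starting time of block $j$, and let $w_j$ be the increment of $W$ over that block. Let $U_j^+$ be the conditional expectation of $U^+(u_j)$ given the earlier $w$'s in the window. This replaces $K(u_j-\cdot)$ by its block averages. Translation is continuous in $L^2$ and $h/s\to0$, so $U_j^+-U^+(u)\to0$ in $L^2$, uniformly in $j$ and in $u$ in block $j$.

A *code for a window* is a triple $(\bar\nu,\bar\eta,\bar f)$ such that:

- $\bar\nu$ is a multiple of $s^H/L$ within $s^H$ of $[\nu_-,\nu_+]$;
- $\bar\eta$ is a multiple of $1/L$ in $[0,\eta_++1]$, where $\eta_+$ is a bound for $\eta$;
- $\bar f$ is constant on each of the $\sqrt L$ consecutive intervals of length $\sqrt L$ in $[0,L)$, with values in $L^{-1}\mathbb Z\cap[-L,L]$.

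Put $\phi_j=\bar f(u_j)+\bar\eta U_j^+$, and let $\tilde\nu_j$ be the point of $[\nu_-/2,2\nu_+]$ nearest to $\bar\nu+s^H\phi_j$.

A *code* $\xi$ assigns a triple to every window. Let $Y^\xi$ be the block data generated by the same $B$ and the same noise, with drift zero and variance $\tilde\nu_j$ on block $j$. For deterministic $\xi$, the windows of $Y^\xi$ are independent. Define

$$\Theta(\xi)=\rho^2Ls\sum_{\text{windows}}\bar\nu F(\bar\eta^2\bar J(\bar\nu)).$$

The *true code* $\xi^*$ is obtained by rounding $\nu_t$ and $\eta_t$ at the start $t$ of each window. For $\bar f$, we truncate and round $\eta_tU^-$ at the left endpoint of each interval of constancy. Each triple is measurable at the start of its window. By uniform continuity,

$$|\Theta(\xi^*)-\Theta|\le c_L+o_P(1). \tag{15}$$

Let $\tilde\nu_t$ be the piecewise constant variance given by $\xi^*$. We claim that, integrating over all windows,

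$$\int E(\nu_t-\tilde\nu_t)^2dt\le(c_L+o(1))\,s^{2H}. \tag{16}$$

Projection onto $[\nu_-/2,2\nu_+]$ only reduces the error. After division by $s^{2H}$, the remainder in (2) and the use of blocks contribute $o(1)$. Rounding contributes at most $CL^{2H-2}$. If $H=1/2$, then $U^-=0$ and (16) follows.

If $H<1/2$, then $EU^-(u)^2\le Cu^{2H}$ and $E\{\partial_uU^-(u)\}^2=Cu^{2H-2}$. Replacing $U^-$ by a step function therefore costs, on average over $[0,L]$, at most

$$CL^{H-1/2}\Big(1+\sum_{i\ge1}i^{2H-2}\Big).$$

Truncation at $L$ costs at most $CL^{4H-2}$, by a fourth-moment bound. This proves (16).

Next we count codes. Let $z_i=L\bar\nu_i/s^H\in\mathbb Z$, and let $\Xi$ be the set of codes with $\sum_i|z_{i+1}-z_i|\le NL^3$. For the true code, $E|z_{i+1}-z_i|\le CL^2$, so

$$P(\xi^*\notin\Xi)\le C/L. \tag{17}$$

There are $O(s^{-H})$ choices of $z_0$, and at most $2^N\binom{NL^3+N}{N}\le(CL^3)^N$ choices of the increments. Each window has at most $CL(2L^2+1)^{\sqrt L}$ choices of $(\bar\eta,\bar f)$. Hence

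$$\log|\Xi|\le\left(CL^{-1/2}\log L+o(1)\right)/s. \tag{18}$$

#### B.2.3 The Relative Entropy

Given $\mathcal A$, the true blocks $Y_j$ are independent Gaussian vectors. Their means have coordinates $\int_{I_i}\mu\,dt+\rho\int_{I_i}\nu^{1/2}dW$, and their covariance matrices are

$$(1-\rho^2)\operatorname{diag}\Big(\int_{I_i}\nu_t\,dt\Big)+\sigma_\epsilon^2\Gamma .$$

The same holds for $Y^{\xi^*}$, with $(0,\tilde\nu)$ in place of $(\mu,\nu)$. Since $|\rho|<1$, both covariance matrices lie between fixed positive multiples of $\Sigma_1$. By the formula for Gaussian relative entropy, one block contributes at most

$$C\left\{\delta^{-1}\mathbf m'\Pi_1\mathbf m+\operatorname{tr}(\Pi_1E\Pi_1E)\right\}.$$

Here $\mathbf m$ is the difference of the means, and $E$ is diagonal with entries $\delta^{-1}\int_{I_i}(\nu-\tilde\nu)dt$.

The drift contributes $O(1)$ over all blocks, because $\Pi_1\le\mathrm{Id}$. Since $\tilde\nu$ is adapted, the stochastic integrals in $\mathbf m$ are uncorrelated, with variances at most $C\int_{I_i}E(\nu-\tilde\nu)^2dt$. Let $\mathcal K$ be the relative entropy of the law of $(\xi^*,Y)$ with respect to that of $(\xi^*,Y^{\xi^*})$. As $\xi^*$ is $\mathcal A$-measurable, Lemma 1, (16) and (8) give

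$$\mathcal K\le C+\frac C\tau\int E(\nu_t-\tilde\nu_t)^2dt\le\frac{c_L+o(1)}s. \tag{19}$$

#### B.2.4 A Single Window

Fix a window and a deterministic code. Let $r\in\mathbb R^L$ be its vector of returns $R_k^*/\sqrt s$, computed from $Y^\xi$. Define

$$\Psi(\lambda)=\sup_dE\exp\{\lambda(2\langle d,r\rangle-|d|^2)\},$$

where the supremum is over all sign-blind $\mathbb R^L$-valued functions $d$ of the blocks in the window.

**Lemma 4.** *There is $\lambda_0>0$, independent of $L$, such that for each $0<\lambda\le\lambda_0$, uniformly over windows and codes,*

$$\log\Psi(\lambda)\le L\left\{\lambda\rho^2\bar\nu F(\bar\eta^2\bar J(\bar\nu))+\lambda c_L+C\lambda^2\right\}+o(1).$$

*Proof.* Take any sequence of windows, codes and functions $d$. By passing to a subsequence, assume that $(\bar\eta,\bar f)$ is fixed, $\bar\nu\to b$ and $\bar J(\bar\nu)\to J_0\ge0$. Let $\tilde P$ be the law of the pairs $(Y_j,w_j)$ in the coded model. Let $Q$ be their law when the variance is constant at $\bar\nu$. Under $Q$ the pairs are i.i.d. centered Gaussian. Under $\tilde P$, pair $j$ has, given the earlier pairs, the Gaussian law corresponding to the variance $\tilde\nu_j$.

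*Step 1: the likelihood ratio.* Write the log-density of one pair at variance $\nu$ as $l(\nu)+l^c(\nu)$. Here $l$ is the log-density of $Y_j$, and $l^c$ is the conditional log-density of $w_j$.

The conditional mean of $w_j$ is $\rho\nu^{1/2}\mathbf 1'\Pi_\nu Y_j$. Its conditional variance is $h-\rho^2\nu\delta\mathbf 1'\Pi_\nu\mathbf 1$, which lies in $[(1-\rho^2)h,h]$. The mean and its first two derivatives are Gaussian under $Q$ with variances $O(h)$, and the first two derivatives of the variance are $O(h)$. The first two derivatives of $l^c$ are thus bounded in $L^2(Q)$, uniformly for $\nu\in[\nu_-/2,2\nu_+]$.

Put $\theta_j=\tilde\nu_j-\bar\nu$. Under $Q$ it is independent of pair $j$, its $L^p$ norms are $O(s^H)$, and $s^{-H}\theta_j-\phi_j\to0$ in every $L^p$, uniformly in $j$. The score of $l^c$ is centered and there are $O(s/h)$ blocks. By Taylor's formula, $\sum_j\{l_j^c(\tilde\nu_j)-l_j^c(\bar\nu)\}$ is therefore a martingale of variance $O(s^{2H+1}/h)$ plus a remainder of that order in $L^1$. Both are negligible, since $s^{2H+1}/h=O(\tau/h)$.

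Diagonalizing $\Gamma$ shows that the score $S_j=l_j'(\bar\nu)$ is a centered quadratic form in $Y_j$. By Lemma 1,

$$\operatorname{Var}S_j=-El_j''(\bar\nu)=\tfrac12\operatorname{tr}\Pi_{\bar\nu}^2=hJ(\bar\nu)(1+o(1)).$$

In the same way, $\operatorname{Var}l_j''(\bar\nu)$ and $\sup_\nu E|l_j'''(\nu)|$ are at most $C\operatorname{tr}\Pi_1\le Ch/\tau$. In the Taylor expansion of $\sum_jl_j(\tilde\nu_j)$, the centered second-order term thus has variance $O(s^{4H+1}/\tau)$. The third-order remainder is $O(s^{3H+1}/\tau)$ in $L^1$. Both tend to zero, and

$$\log\frac{d\tilde P}{dQ}=\sum_j\theta_jS_j-\frac{hJ(\bar\nu)}2\sum_j\theta_j^2+o_Q(1). \tag{20}$$

Let $M^\delta(u)=\{sJ(\bar\nu)\}^{-1/2}\sum_{u_j<u}S_j$. Since $ES_j^4\le C(\operatorname{Var}S_j)^2$, its finite-dimensional laws under $Q$ converge to those of a Brownian motion.

*Step 2: sign-blindness.* Let $V=\sum_jv_j$ be a fixed linear combination of the coordinates of $r$ and of finitely many partial sums $s^{-1/2}\sum_{u_j<u}w_j$. Here $v_j$ is linear in pair $j$ and has variance $O(h/s)$. Let $\chi$ be a bounded function of $(d,M^\delta)$. Multiplying the pairs by independent random signs preserves $Q$ and leaves $\chi$ unchanged. Therefore

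$$E_Q[\chi e^{iV}]=E_Q\Big[\chi\prod_j\cos v_j\Big]=E_Q[\chi]\,e^{-\operatorname{Var}(V)/2}+o(1). \tag{21}$$

The last equality holds because $\sum_jv_j^2-\operatorname{Var}V$ and $\sum_jv_j^4$ tend to zero in probability.

Regard $d$ as taking values in the compact space $\mathbb R^L\cup\{\infty\}$. Along a further subsequence, $d$, $r$ and the two partial-sum processes at rational times converge jointly in law under $Q$. Call the limit $(d,r,\bar W,M)$. The processes $\bar W$ and $M$ extend to Brownian motions on $[0,L]$, and

$$r_k=\sqrt b\left\{\rho(\bar W_{k+1}-\bar W_k)+\sqrt{1-\rho^2}\,z_k\right\},$$

where $z$ is a standard normal vector independent of $\bar W$. By (21), *$(d,M)$ is independent of $(\bar W,z)$.*

*Step 3: the limit under $\tilde P$.* Put $\phi=\bar f+\bar\eta U^+$. Approximate $\phi_j$ and $\phi$ in $L^2$ by predictable step processes on a fixed rational partition, affine in the increments of $\bar W$ over that partition. The martingale isometry controls the resulting errors in (20), uniformly for small $\delta$. The likelihood ratio thus converges, jointly with the variables of Step 2, to

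$$\mathcal L=\exp\left\{J_0^{1/2}\int_0^L\phi\,dM-\frac{J_0}2\int_0^L\phi^2du\right\},\qquad E[\mathcal L\mid\bar W,z]=1 .$$

We use Le Cam's lemmas (van der Vaart, 1998, Lemma 6.4 and Theorem 6.6): if a statistic and the likelihood ratio converge jointly under $Q$, and the limiting ratio has mean one, then under $\tilde P$ the statistic converges to its limit law weighted by that ratio. Under the weighted law, $(\bar W,z)$ keeps its distribution and

$$dM=J_0^{1/2}\phi\,du+d\beta, \tag{22}$$

where $\beta$ is a Brownian motion independent of $(\bar W,z)$. The weight $\mathcal L$ is a function of $(\bar W,M)$ alone. By Bayes' formula and the independence found in Step 2, *the conditional law of $r$ given $(d,M)$ equals its conditional law given $M$.*

The function $\exp\{\lambda(2\langle d,r\rangle-|d|^2)\}$, set to zero at $d=\infty$, is continuous and at most $e^{\lambda|r|^2}$. Under $\tilde P$, the summands of $r$ are conditionally centered Gaussian with variances at most $Ch/s$. Hence $Ee^{\langle x,r\rangle}\le e^{C|x|^2}$ for all $x\in\mathbb R^L$. Integrating over a Gaussian $x$ shows that $Ee^{2\lambda_0|r|^2}$ is bounded in $\delta$, for some $\lambda_0$ independent of $L$. The expectations in the definition of $\Psi$ therefore converge to their limiting counterpart.

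*Step 4: the Gaussian calculation.* In the limit, $\hat r=E[r\mid M]$ and $r-\hat r$ are centered Gaussian vectors with covariance matrices at most $b\,\mathrm{Id}$. The second is independent of $(d,M)$. For $\lambda_0$ small enough,

$$Ee^{\lambda(2\langle d,r\rangle-|d|^2)}\le Ee^{2\lambda\langle d,\hat r\rangle-\lambda(1-2\lambda b)|d|^2}\le Ee^{\lambda|\hat r|^2/(1-2\lambda b)}\le e^{\lambda E|\hat r|^2+C\lambda^2L}. \tag{23}$$

Put $y=\bar\eta^2J_0$. For $\psi$ supported in $[0,L]$, (22) shows that the Gaussian variable

$$\int\psi\,d\bar W-y^{1/2}\int_0^L(K*\psi)\,d\beta$$

is uncorrelated with $M$. Subtracting it from $\bar W_{k+1}-\bar W_k$ does not change the conditional expectation given $M$. Hence

$$E\hat r_k^2\le\rho^2b\left\{\|1_{[k,k+1]}-\psi\|^2+y\|K*\psi\|^2\right\}.$$

The value $y$ lies in a compact set independent of $L$. Given $\varepsilon'>0$, Lemma 3 and compactness provide finitely many $\psi\in\mathcal S$ that attain $F(y)$ within $\varepsilon'$ on this set. Their translates by $k$ are supported in $[0,L]$, except for a number of indices $k$ that depends only on $\varepsilon'$. For those indices use $E\hat r_k^2\le b$. It follows that $E|\hat r|^2\le L\{\rho^2bF(y)+c_L\}$. With (23), this proves the lemma. ∎

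#### B.2.5 Completion of the Proof

Fix a deterministic code $\xi$ and a proxy $D\in\mathcal D$, and compute $D$ and $R^*$ from $Y^\xi$. Condition on all the matrices $Y_j^\xi Y_j^{\xi\prime}$. This fixes $D$. The windows remain independent, and the conditional law of each depends only on its own matrices.

Bound each window's conditional exponential moment by its supremum over $d\in\mathbb Q^L$. These suprema are independent. The expectation of each is $\Psi(\lambda)$, since a near-maximizer can be chosen measurably. Lemma 4 and Markov's inequality give

$$P\left(2\langle D,R^*\rangle-\|D\|^2>\Theta(\xi)+\varepsilon\right)\le\exp\left\{-\frac{\lambda\varepsilon}s+NL\left(\lambda c_L+C\lambda^2+o(1)\right)\right\}.$$

Here $NL\le(T+1)/s$ for small $\delta$. Choose $\lambda$ small, depending on $\varepsilon$. For all large $L$ and then small $\delta$, the right side is at most $e^{-2c/s}$, with $c>0$ independent of $L$.

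Now consider the following event, defined on pairs consisting of a code and block data:

$$\mathcal E=\left\{\xi\in\Xi,\ \max_{D\in\mathcal D}\{2\langle D,R^*\rangle-\|D\|^2\}>\Theta(\xi)+\varepsilon\right\}.$$

A union bound over $\Xi\times\mathcal D$, together with (18), shows that $P\{(\xi^*,Y^{\xi^*})\in\mathcal E\}\le e^{-c/s}$ for large $L$ and small $\delta$.

For any two laws, relative entropy decreases on passing to the indicator of an event. Consequently $P_1(\mathcal E)\log\{1/P_2(\mathcal E)\}\le\mathrm{KL}(P_1\|P_2)+\log2$. By (19),

$$P\{(\xi^*,Y)\in\mathcal E\}\le\frac{s(\mathcal K+\log2)}c\le\frac{c_L+o(1)}c .$$

By (15) and (17), the upper limit of the probability in (14) is at most $c_L/c+C/L$ for all large $L$. Letting $L\to\infty$ proves the theorem. ∎

### B.3 Proof of Proposition 2

Round the total jump in each sampling interval to a multiple of $\delta$. Let $Y^\circ$ be the data with these rounded jumps removed. At the sampling times, the remainders act as an additional $\mathcal A$-measurable drift bounded by one, and they change $R$ by $o_P(1)$ in norm. Section B.2 uses only the boundedness and $\mathcal A$-measurability of the drift, so Theorem 2 applies to $Y^\circ$.

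For a large constant $n_1$, with probability close to one there are at most $n_1$ jumps, each of size at most $n_1$. The rounded jumps then have $\delta^{-O(1)}$ possible configurations.

Orient every $Y_j^\circ$ so that its first nonzero coordinate is positive. Then $D(Y)$ is determined by these oriented blocks, the configuration, and the original signs of the at most $n_1$ blocks containing jumps. It therefore equals one of $\delta^{-O(1)}$ fixed sign-blind functions of $Y^\circ$. By (8), $s^{2H+1}\le C\sqrt\delta$, so $\log(1/\delta)=o(1/s)$. Theorem 2 applies to the enlarged family. ∎

### B.4 Proof of Theorem 3 and Proposition 3

*Efficient block estimators.* For $\theta>0$, put

$$\hat v_j(\theta)=\frac{Y_j'\Pi_\theta^2Y_j-\sigma_\epsilon^2\operatorname{tr}(\Pi_\theta^2\Gamma)}{\delta\operatorname{tr}\Pi_\theta^2}.$$

At constant variance $\nu$ and zero drift, these estimators are independent and unbiased. At $\nu=\theta$ their variance is $2/\operatorname{tr}\Pi_\theta^2=(1+o(1))/\{hJ(\theta)\}$. For other $\nu$ it is at most $\max(1,\nu/\theta)^2$ times this value, because $\Sigma_\nu\le\max(1,\nu/\theta)\Sigma_\theta$.

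For $g\in\mathcal S$, let $g_j$ be its average on $[jh/s,(j+1)h/s]$, and set

$$D_k=s^{-H-1/2}\,h\sum_jg_j\,\hat v_{ks/h+j}(\theta). \tag{24}$$

This proxy is sign-blind. Since $\sum_jg_j=0$, it is a quadratic form satisfying the trace conditions in (5). By Lemma 1, the numbers $p(\Pi_\theta^2)_{ii}/\operatorname{tr}\Pi_\theta^2$ are at most $1+o(1)$ and sum to $p$. Hence $g_\delta\to g$ in $L^1$. Moreover,

$$\Omega(\nu)\le(1+o(1))\max(1,\nu/\theta)^2\,\|g\|^2/\bar J(\theta), \tag{25}$$

which at $\nu=1$ gives the last condition in (5). Thus (12) applies. Without noise, $\Pi_\theta$ is a multiple of the identity, and (24) uses only squared returns.

*Selecting the proxy.* Enumerate the pairs $(g_l,\theta_l)$ with $\theta_l$ a positive rational and $g_l$ in a countable subset of $\mathcal S$ that is dense for the norm used in Lemma 3. Define

$$Q_l(\nu,\eta)=2\eta\nu^{1/2}\int_0^1G_l-\eta^2\|G_l\|^2-\max(1,\nu/\theta_l)^2\,\|g_l\|^2/\bar J(\theta_l).$$

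The functions $\bar J$ converge locally uniformly to a positive continuous limit. By (11) and compactness, $\max_{l\le i}Q_l(\nu,\eta)$ approaches $\nu F(\eta^2\bar J(\nu))$ uniformly on compact sets, as $\delta\to0$ and then $i\to\infty$.

Divide $[0,T]$ into $i$ equal intervals. On each interval $I$, let $\hat\nu_I$ be the average of the $\hat v_j(1)$. Lemma 2, applied on each horizon, shows that $\hat\nu_I$ converges in probability to the average of $\nu$ over $I$. Using one fixed proxy (24) with $g\ne0$, put

$$\hat\eta_I^2=\frac{\left(\sum_{ks\in I}D_k^2-|I|\,\Omega(\hat\nu_I)\right)_+}{|I|\,\|G\|^2}.$$

Both statistics are sign-blind. By (12) and continuity of the paths, $(\hat\nu_I,\hat\eta_I)$ approximates $(\nu_t,\eta_t)$ in probability, uniformly over $I$ and $t\in I$, as $\delta\to0$ and then $i\to\infty$.

On $I$, define $D^{(i)}$ by (24) with the first index $l\le i$ that maximizes $Q_l(\hat\nu_I,\hat\eta_I)$. Take $l=1$ if $\hat\nu_I\le0$. Write $l(t)$ for the selected index, and set

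$$a=\int\eta_t\nu_t^{1/2}\Big(\int_0^1G_{l(t)}\Big)dt,\qquad v=\int\{\eta_t^2\|G_{l(t)}\|^2+\Omega_{l(t)}(\nu_t)\}dt,\qquad S=\bar\Lambda^2\int\nu_tdt .$$

For fixed $i$ there are finitely many choices, so (12) gives $\langle D^{(i)},R\rangle=\rho a+o_P(1)$ and $\|D^{(i)}\|^2=v+o_P(1)$.

By (25) and the selection rule, $2a-v\ge S-e_i$, where $e_i\to0$ in probability as $\delta\to0$ and then $i\to\infty$. The proof of (13) allows a profile that varies with $t$, and gives $a^2\le(1+o(1))vS$. Since $S$ has a positive limit, $a$ and $v$ are positive and bounded away from zero with probability close to one. Finally,

$$S-e_i\le2a-v\le a^2/v\le(1+o(1))S .$$

Thus $a/\sqrt v-\sqrt S\to0$ in the iterated limit, which proves Theorem 3.

*Long blocks.* For Proposition 3, construct (24) and $R^*$ from sub-blocks of length $s$, with $\theta=1$ and $g=1_{[1,2]}-1_{[-1,0]}$. The verification of (5) is unchanged, and $\int_0^1G>0$.

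For each block $j$ of length $h$, let $T_j=h^{-1}\sum_kD_kR_k^*$, summing over those $k$ for which $[(k-2)s,(k+2)s]$ lies in the block. This is an odd function of $Y_j$. By (12) and the bound $E(R_k^*-R_k)^2=o(s)$,

$$\sup_jE\Big|T_j-\rho\,\eta_{jh}\nu_{jh}^{1/2}\int_0^1G\Big|\to0 .$$

Since $\min_t\eta_t>0$, the fraction of blocks with $\operatorname{sign}T_j\ne\operatorname{sign}\rho$ tends to zero in probability.

For returns $k$ in block $j$, set $D_k^\dagger=\operatorname{sign}(T_j)R_k^*$, and use zero on an incomplete last block. This proxy is sign-blind. Since $E(R_k^*)^4\le Cs^2$, the Cauchy–Schwarz inequality gives $\|D^\dagger-\operatorname{sign}(\rho)R\|\to0$ in probability. Hence $\hat\rho(D^\dagger)\to\operatorname{sign}(\rho)$. ∎
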